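# Orthogonal Scores Still Need a Fast First Stage: A Short Proof of Robust Inference for High-Dimensional Granger Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the limit theorem of Dettaa and Wang (2024) for the de-biased two-stage estimator of multi-horizon Granger-causal coefficients, with one necessary correction. The theorem is false as printed: a bivariate Gaussian vector autoregression (VAR) fitted by the Lasso satisfies all of its hypotheses, yet the studentized statistic tends to $\mathcal N(3/2,1)$. One added rate condition repairs it. The original conditions imply this rate for exactly sparse VARs with the usual tuning, and it cannot be weakened when the sparsity indices are bounded. The proof has three remainder terms. A single inequality controls the plug-in error of both the heteroskedasticity-consistent (HC) and the autocorrelation-consistent (HAC) standard error.

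## 1 Introduction

This paper revisits inference on a few local projection coefficients in a sparse VAR of growing dimension. Dettaa and Wang (2024), henceforth DW, use regularized VAR residuals as instruments and then apply a bias correction. Their main result, Theorem 4.2, asserts that the studentized estimator is asymptotically standard normal. Their proof splits the estimation error into a leading term and nine remainders, expands the sandwich variance into five further terms, and then analyzes high-dimensional fourth-moment matrices.

We shorten the argument in three ways. First, the matrix that defines the instruments has an explicit inverse that is affine in the VAR coefficients. The error in the instrument is therefore one linear form in the data. Second, the estimated score is the product of an instrument and a residual, so its error has three terms. Third, each standard error is a seminorm of a scalar series. The same three-term expansion thus gives consistency of both standard errors, and no high-dimensional long-run covariance matrix has to be analyzed.

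The printed statement cannot be proved, because it is false (Proposition 3.1). One of the three terms is $\sqrt n$ times a product of two first-stage errors, whereas DW's Lemma A.3 multiplies such products only by a dimension factor. Our theorem has DW's estimator and conclusions, and it retains approximate sparsity, growing sparsity indices, mixing innovations and finitely many moments. It differs from the printed statement as follows.

1. We add the rate (R), which rules out the counterexample. Part (ii) of DW's Condition 4.1 is then not needed.
2. We state the concentration assumption in the form in which DW use it. They import that form from Krampe et al. (2023); see Section 3.1.
3. We give explicit rules for the covariance threshold and the HAC weights, which DW's theorem leaves open. The admissible bandwidths are described in Remark (iii).

*Relevant literature.* The closest work is DW, and we know of no other proof of their theorem. Adamek et al. (2024) and Gao et al. (2026) study different estimators, which penalize the local projection itself. The three-term expansion and its product-rate condition are standard in double machine learning (Chernozhukov et al., 2018). The $\ell_1$–$\ell_\infty$ bounds follow van de Geer et al. (2014), and the thresholding bound is that of Bickel and Levina (2008). Controlling a plug-in variance by prediction norms is in the spirit of Belloni et al. (2014). Regrouping the score into a martingale follows Xu (2023); see also Montiel Olea and Plagborg-Møller (2021). The re-indexed HC score is due to Dufour and Wang (2024), and we reproduce DW's short argument that it is serially uncorrelated.

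*Outline.* Section 2 defines the estimator. Section 3 states the assumptions, the theorem and the counterexample. Section 4 concludes. The Appendix contains all proofs.

*Notation.* For matrices, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are induced norms and $\|\cdot\|_{\max}$ is the largest absolute entry. The first coordinate vector is $v_1$. Constants $C$ do not depend on $n$, and $X\lesssim r$ means $X=O_p(r)$. We write $\mathbb E_n\zeta_t=n^{-1}\sum_t\zeta_t$ and $\|\zeta\|_n^2=\mathbb E_n\zeta_t^2$. Sums run over $1\le t\le n$, omitting the boundedly many dates at which a summand is unavailable.

## 2 Two-stage estimation

### 2.1 The model

Let $w_t\in\mathbb R^d$, with first two coordinates $y_t$ and $x_t$, be the stationary solution of
$$w_t=A_1w_{t-1}+\dots+A_pw_{t-p}+u_t .$$
Here $u_t$ is a stationary martingale difference sequence with natural filtration $\mathcal F_t$ and covariance $\Sigma_u$. The lag order $p$ and the horizon $h$ are fixed. The dimension and the law of the process may depend on $n$.

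Put $W_t=(w_t',\dots,w_{t-p+1}')'$, $U_t=(u_t',\dots,u_{t-p+1}')'$ and $J=(I_d,0,\dots,0)$. Let $\mathbf A$ be the companion matrix and $\Psi_m=J\mathbf A^mJ'$. Then
$$y_{t+h}=\beta'W_t+e_t,\qquad \beta'=v_1'\mathbf A^h,\qquad e_t=\sum_{i=1}^h\psi_i'u_{t+i},\qquad \psi_i'=v_1'\Psi_{h-i}.$$
Let $R_1$ select $(x_t,\dots,x_{t-p+1})'$ from $W_t$ and let $R_2$ select the other coordinates. Write $W_{i,t}=R_iW_t$ and $\beta_i=R_i\beta$. The target is $\beta_1\in\mathbb R^p$.

We have $\Sigma_{UW}:=\mathbb E[U_tW_t']=(I_p\otimes\Sigma_u)\Psi(p)$, where $\Psi(p)$ is block lower triangular with $(i,j)$ block $\Psi_{i-j}'$. Define
$$G=R_1\Sigma_{UW}^{-1},\qquad X_t=GU_t,\qquad\text{so that}\qquad \mathbb E[X_tW_t']=R_1. \tag{2.1}$$

### 2.2 De-biased two-stage estimator

Let $\hat{\mathbf A}$ be the companion matrix of a regularized VAR estimate. Set
$$\hat u_t=w_t-J\hat{\mathbf A}W_{t-1},\qquad \hat\beta'=v_1'\hat{\mathbf A}^h,\qquad \hat e_t=y_{t+h}-\hat\beta'W_t,\qquad \hat\Sigma_u=\mathbb E_n\hat u_t\hat u_t' .$$
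Obtain $\tilde\Sigma_u$ from $\hat\Sigma_u$ by setting to zero the entries of modulus below a threshold $\tau_u$. Build $\hat\Psi(p)$ from $\hat{\mathbf A}$ and $\hat U_t$ from $\hat u_t$. With $\hat\Sigma_{UW}=(I_p\otimes\tilde\Sigma_u)\hat\Psi(p)$, $\hat G=R_1\hat\Sigma_{UW}^{-1}$ and $\hat X_t=\hat G\hat U_t$, the estimator is
$$\hat\beta_1^{\rm de}=\big(\mathbb E_n\hat X_tW_{1,t}'\big)^{-1}\,\mathbb E_n\hat X_t\big(y_{t+h}-W_{2,t}'R_2\hat\beta\big). \tag{2.2}$$
DW premultiply $\hat X_t$ by $(\hat GR_1')^{-1}$, which cancels in (2.2).

### 2.3 HAC and HC standard errors

Fix $v\in\mathbb R^p$ with $\|v\|_1=1$. Let $s_t=(e_t,\dots,e_{t+p-1})'\otimes u_t$ and define the scalar scores
$$z_t=v'GU_te_t,\qquad z_t^*=v'Gs_t .$$
Their feasible versions $\hat z_t$ and $\hat z_t^*$ use $\hat G$, $\hat u_t$ and $\hat e_t$. The asymptotic variance is
$$\sigma^2=v'G\Omega G'v,\qquad \Omega=\sum_l\mathbb E[U_tU_{t+l}'e_te_{t+l}].$$
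Evaluated at $v$, DW's two sandwich estimators are
$$\hat\sigma_{\rm hac}^2=\frac1n\sum_{t,t'}\kappa_{t-t'}\hat z_t\hat z_{t'},\qquad \hat\sigma^2_{\rm hc}=\|\hat z^*\|_n^2 .$$
We take the weights $\kappa_l=\kappa_{-l}$ to be a nonrandom positive semidefinite sequence with $\kappa_0=1$ and $\kappa_l=0$ for $|l|\ge L$. In particular $|\kappa_l|\le1$. The Newey–West weights are $\kappa_l=(1-|l|/L)_+$.

## 3 Asymptotic properties

### 3.1 Assumptions

Let $\mathcal U(k,\mu)$ be the class of matrices $B$ with $\|B\|_2\le C$ and $\max_i\sum_j|B_{ij}|^\mu\le k$, where $0^0=0$. Take $\mu,\mu_u\in[0,1)$ and indices $k_A,k_U,k_W,\nu_n,\tilde\nu_n\ge1$, all five of which may grow. Put
$$a_n=k_A^{3/2}(\nu_n/n)^{(1-\mu)/2},\qquad \epsilon_n=\sqrt{\tilde\nu_n/n},\qquad \delta_n=\epsilon_n+a_n\epsilon_n+a_n^2,$$
$$\eta_n=k_U\delta_n^{1-\mu_u},\qquad \rho_n^2=a_n^2+\epsilon_n\eta_n,\qquad K=k_Wk_A .$$
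A *filter* is a process $Z_t=\sum_{m\ge0}B_mu_{t+m_0-m}$ of dimension $O(d)$, where $m_0$ is fixed, the $B_m$ are nonrandom, and $\sum_m\|B_m\|_2\le C$.

**Assumption 3.1** (DW's Assumption 4.1).

(i) $\mathbf A,\mathbf A'\in\mathcal U(k_A,\mu)$.

(ii) For some $\varphi\in(0,1)$, all $m$ and $l\in\{1,\infty\}$, we have $\|\mathbf A^m\|_2\le C\varphi^m$ and $\|\mathbf A^m\|_l\le Ck_A\varphi^m$.

(iii) $\|\hat{\mathbf A}-\mathbf A\|_l\lesssim a_n$ for $l\in\{1,\infty\}$.

(iv) Any two filters satisfy $\|\mathbb E_nZ_t\tilde Z_t'-\mathbb EZ_t\tilde Z_t'\|_{\max}\lesssim\epsilon_n$.

(v) For some $r>2$ and $q>4r$, the strong mixing coefficients of $u_t$ satisfy $\sum_jj^{r/(r-2)-1}\alpha(j)\le C$, and $\max_i\mathbb E|u_{i,t}|^q\le C$.

(vi) $\lambda_{\min}(\Sigma_u)\ge C^{-1}$, $\Sigma_u\in\mathcal U(k_U,\mu_u)$ and $\|\Sigma_u\|_\infty\le Ck_U$.

(vii) $\|\Sigma_{UW}^{-1}\|_\infty\le Ck_W$.

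(viii) The coordinates of $u_t$ and $w_t$ have bounded fourth moments, and the eigenvalues of $\Omega$ lie in $[C^{-1},C]$.

DW write (iv) for contemporaneous linear transformations of $u_t$. They extend it to filters by quoting Lemma A.2 of Krampe et al. (2023), and we use the same outside input. Krampe et al. work with i.i.d. innovations. For dependent innovations the filter form should therefore be read as part of the assumption, both here and in DW.

DW take $\tau_u$ of the order of the entrywise error of $\hat\Sigma_u$, or of order $\delta_n$. We make this precise in the usual way: with probability tending to one,
$$2\|\hat\Sigma_u-\Sigma_u\|_{\max}\le\tau_u\le C\big(\|\hat\Sigma_u-\Sigma_u\|_{\max}+\delta_n\big). \tag{3.1}$$
This rule is maintained throughout. The next assumption is used only for the HC standard error.

**Assumption 3.2** (DW's Assumption 3.1). $\mathbb E[(u_tu_{t'}')\otimes(u_{t'+k}u_{t'+k}')]=0$ whenever $t'>t$ and $k>0$.

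### 3.2 Theoretical results

**Condition 3.1** (DW's Condition 4.1).

(i) $k_W\tilde\nu_n^{1/2}(k_Uk_A^2a_n+k_A\eta_n)\to0$.

(ii) $k_W^2(k_Uk_A^2a_n+k_A\eta_n)\to0$.

(iii) $k_W^2k_A^3a_n\to0$.

The rate missing from this list is
$$k_W\sqrt n\,a_n^2\to0. \tag{R}$$
We call HAC weights *admissible* if
$$\mathbb E[z_t^2]\max_{|l|<h}|1-\kappa_l|\to0,\qquad K^4L/n\to0,\qquad K^2\rho_n^2L^{3/4}n^{1/4}\to0. \tag{3.2}$$

**Theorem 3.1** (Inference for the de-biased estimator). *Let Assumption 3.1, parts (i) and (iii) of Condition 3.1, and (R) hold. Then, for every $v$ with $\|v\|_1=1$,*
$$\frac{\sqrt n\,v'(\hat\beta_1^{\rm de}-\beta_1)}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1)$$
*in each of the following cases:*

(a) *$\hat\sigma$ is any estimator with $\hat\sigma-\sigma=o_p(1)$;*

(b) *$\hat\sigma=\hat\sigma_{\rm hac}$ with admissible weights;*

(c) *$\hat\sigma=\hat\sigma_{\rm hc}$ and Assumption 3.2 holds.*

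**Proposition 3.1** (Failure without (R)). *Let $d=2$, $p=h=1$, and*
$$y_t=\tfrac12y_{t-1}+u_{1,t},\qquad x_t=\tfrac12y_{t-1}+u_{2,t},\qquad u_t\ \text{i.i.d. }\mathcal N(0,I_2).$$
*Use DW's first stage: for each $j$, minimize $\mathbb E_n(w_{j,t}-\theta'w_{t-1})^2+\lambda_n\|\theta\|_1$ and threshold the solution at a level tending to zero. Suppose $\lambda_n\to0$ and $\sqrt n\lambda_n^2\to c\in(0,\infty]$. Then Assumptions 3.1 and 3.2 and all of Condition 3.1 hold with $a_n\asymp\lambda_n$, but*
$$\sqrt n(\hat\beta_1^{\rm de}-\beta_1)/\hat\sigma_{\rm hc}\xrightarrow{d}\mathcal N(3c/32,\,1).$$
*For $c=\infty$ this means divergence in probability. The same limit holds with $\hat\sigma_{\rm hac}$ if $L\lambda_n^2\to0$.*

**Remarks.**

(i) If $\mu=0$ and $\nu_n=O(\tilde\nu_n)$, then $k_W\sqrt na_n^2=k_W\nu_n^{1/2}k_A^{3/2}a_n\to0$ by Condition 3.1(i). In this case (R) adds nothing, however the sparsity indices grow. This covers DW's sub-Gaussian benchmark.

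(ii) With $\lambda_n=4n^{-1/4}$ the limit in Proposition 3.1 is $\mathcal N(3/2,1)$, so a 5% test rejects the true null about 32% of the time. Any sequence $a_n\to0$ that violates (R) with bounded $k_W$ has a subsequence to which the proposition applies. Hence (R) is sharp for bounded sparsity indices. We do not claim that the factor $k_W$ is necessary.

(iii) DW ask for a consistent HAC estimator, and their appendix restricts the bandwidth only by $L\to\infty$ and $L/n\to0$. For bounded $K$, Newey–West weights with $L\to\infty$ are admissible when $L=O(n^{1/3})$. In the benchmark $\rho_n^2\asymp(\log d)/n$, they are admissible when $L=o(n/(\log d)^{4/3})$. This is the whole range $L=o(n)$ for fixed $d$, but we do not obtain that range in general. For growing $K$, the last two limits in (3.2) hold whenever $L$ grows slowly enough.

## 4 Conclusion

Gaussian inference for the de-biased two-stage estimator follows from a bound on the instrument error, a bound on the residual error, and a martingale limit theorem. Orthogonality removes each of the two errors separately. Their product remains, and it must be $o_p(n^{-1/2})$. Once that is imposed, the same two bounds justify both standard errors.

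## References

Adamek, R., Smeekes, S. and Wilms, I. (2024). Local projection inference in high dimensions. *Econometrics Journal* 27, 323–342.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies* 81, 608–650.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36, 2577–2604.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability* 1, 19–42.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* 13, 691–696.

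Dettaa, E. and Wang, E. (2024). Sparse VARs do not imply sparse local projections: Robust inference for high-dimensional Granger causality. arXiv:2410.04330.

Dufour, J.-M. and Wang, E. (2024). Simple robust two-stage estimation and inference for generalized impulse responses and multi-horizon causality. arXiv:2409.10820.

Gao, J., Liu, F. and Peng, B. (2026). Inference for high-dimensional local projection. arXiv:2602.10415.

Krampe, J., Paparoditis, E. and Trenkler, C. (2023). Structural inference in sparse high-dimensional vector autoregressions. *Journal of Econometrics* 234, 276–300.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2, 620–628.

Montiel Olea, J. L. and Plagborg-Møller, M. (2021). Local projection inference is simpler and more robust than you think. *Econometrica* 89, 1789–1823.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics* 42, 1166–1202.

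Xu, K.-L. (2023). Local projection based inference under general conditions. Working paper, Indiana University.

# Appendix

## A.1 Guide to the appendix

Section A.2 proves the theorem and the proposition. It uses two lemmas, which are stated in Section A.3 and proved in Section A.4. We drop the subscript $n$ from the rates and write $\Delta=\hat{\mathbf A}-\mathbf A$ and $b=\hat\beta-\beta$. Three preliminary facts are used throughout.

*Rates.* Under the hypotheses of Theorem 3.1,
$$\sqrt n\,\epsilon\,k_W(k_A^2a+\eta)\to0,\qquad k_W\sqrt n\,\rho^2\to0,\qquad k_Wk_A^2=o(n^{1/4}). \tag{A.1}$$
The first limit comes from Condition 3.1(i), and the second from the first and (R). The third follows from Condition 3.1(iii), because $a\ge k_A^{3/2}n^{-1/2}$. Since $\sqrt n\epsilon\ge1$ and $\sqrt na\ge1$, it follows that $\delta\asymp\epsilon$, and that $k_Aa$, $k_W\eta$, $k_A^2\epsilon$, $k_W\rho$ and $K^4/n$ all tend to zero.

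*The explicit inverse.* Let $\Phi$ be block lower triangular, with $I_d$ on the diagonal and $-A_{i-j}'$ in position $(i,j)$ for $i>j$. The recursion $\Psi_m=\sum_{l=1}^mA_l\Psi_{m-l}$, for $1\le m<p$, says that $\Psi(p)\Phi=I$. The same holds for the estimates. Thus
$$\Sigma_{UW}^{-1}=\Phi(I_p\otimes\Sigma_u^{-1}),\qquad \hat\Sigma_{UW}^{-1}=\hat\Phi(I_p\otimes\tilde\Sigma_u^{-1}). \tag{A.2}$$
Hence $\|G\|_2\le C$. Reading off a diagonal block also gives $\|\Sigma_u^{-1}\|_1=\|\Sigma_u^{-1}\|_\infty\le Ck_W$.

Split $v'G=(g_0',\dots,g_{p-1}')$ into blocks of length $d$, and split $v'\hat G$ likewise. Put $\xi_{j,t}=g_j'u_t$ and $\hat\xi_{j,t}=\hat g_j'\hat u_t$. With or without hats,
$$v'X_t=\sum_j\xi_{j,t-j},\qquad z_t=\sum_j\xi_{j,t-j}\,e_t,\qquad z_t^*=\sum_j\xi_{j,t}\,e_{t+j}. \tag{A.3}$$

*Filters.* The processes $U_t$, $X_t$, $e_t$, $\Sigma_u^{-1}u_t$ and $\mathbf A^mW_t$ are filters, as are their fixed shifts and stacks. The covariance matrix of a filter has bounded spectral norm. Assumption 3.1(iv) therefore gives, for any filter $Z_t$ and any *random* vector $c$,
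$$\|c'Z\|_n^2\lesssim\|c\|_2^2+\epsilon\|c\|_1^2. \tag{A.4}$$

## A.2 Proofs of main results

**Proof of Theorem 3.1.**

*Step 1: The estimator.* Let $b_0=R_2'R_2b$, which is $b$ with its $p$ target coordinates set to zero. Then $W_t'b_0=W_t'b-W_{1,t}'R_1b$. Lemma A.1(b) gives $\|b_0\|_1\lesssim k_A^2a$ and $\|W'b_0\|_n\lesssim a$. By (2.2),
$$
\begin{aligned}
(\mathbb E_n\hat X_tW_{1,t}')(\hat\beta_1^{\rm de}-\beta_1)&=\mathbb E_n\hat X_t(e_t-W_t'b_0)\\
&=\mathbb E_nX_te_t+\mathbb E_n(\hat X_t-X_t)e_t-\mathbb E_nX_tW_t'b_0-\mathbb E_n(\hat X_t-X_t)W_t'b_0 .
\end{aligned}
$$
We bound the three remainders coordinatewise, applying Lemma A.1(a) with $v$ a coordinate vector.

- Each coordinate of $\hat X_t-X_t$ has the form $\sum_jc_j'Z_{t-j}$, and $\mathbb E[Z_{t-j}e_t]=0$. By Assumption 3.1(iv), the first remainder is $O_p(\epsilon k_W(a+\eta))$.
- By (2.1), $\mathbb E[X_tW_t']\,b_0=R_1b_0=0$. By Assumption 3.1(iv), the second is $O_p(\epsilon k_A^2a)$.
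- By Cauchy–Schwarz, the third is $O_p(k_W\rho\cdot a)=O_p(k_W\rho^2)$.

All three are $o_p(n^{-1/2})$ by (A.1). In the same way, (2.1) and Cauchy–Schwarz give $\mathbb E_n\hat X_tW_{1,t}'=I_p+O_p(\epsilon+k_W\rho)=I_p+o_p(1)$. Lemma A.2(a,b) gives $\sqrt n\,\mathbb E_nX_te_t=O_p(1)$. Therefore
$$\sqrt n\,v'(\hat\beta_1^{\rm de}-\beta_1)=\sqrt n\,\mathbb E_nz_t+o_p(1),$$
and part (a) follows from Lemma A.2(a,b).

*Step 2: Both standard errors.* Define the seminorm $N(\zeta)=(n^{-1}\sum_{t,t'}\kappa_{t-t'}\zeta_t\zeta_{t'})^{1/2}$. Then $\hat\sigma_{\rm hac}=N(\hat z)$, and $\hat\sigma_{\rm hc}=N(\hat z^*)$ with $L=1$. By Lemma A.2(c) and the triangle inequality, it suffices to show that $N(\hat z-z)$ and $N(\hat z^*-z^*)$, respectively, are $o_p(1)$.

Since $|\kappa_l|\le1$, any two scalar series satisfy
$$N(\zeta\chi)^2\le\frac1n\sum_{|t-t'|<L}|\zeta_t\chi_{t'}|\,|\zeta_{t'}\chi_t|\le\frac1n\sum_t\zeta_t^2\sum_{t':\,|t-t'|<L}\chi_{t'}^2. \tag{A.5}$$
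The inner sum is at most $n\|\chi\|_n^2$. By Hölder's inequality it is also at most $(2L)^{3/4}(\sum_t\chi_t^8)^{1/4}$.

By (A.3), each of $\hat z-z$ and $\hat z^*-z^*$ is a sum of $p$ series of the form
$$\hat\xi\hat e-\xi e=(\hat\xi-\xi)e+(\hat e-e)\xi+(\hat\xi-\xi)(\hat e-e),$$
with fixed time shifts suppressed. Lemma A.1 gives $\|\hat\xi-\xi\|_n\lesssim k_W\rho$ and $\|\hat e-e\|_n=\|W'b\|_n\lesssim\rho$. Lemma A.2(a) gives $\sum_te_t^8\lesssim nk_A^8$ and $\sum_t\xi_t^8\lesssim nk_W^8$, because $q>8$. Apply (A.5), using the Hölder bound for the first two products and the other bound for the third:
$$N(\hat\xi\hat e-\xi e)^2\lesssim K^2\rho^2L^{3/4}n^{1/4}+(k_W\sqrt n\rho^2)^2 .$$
The second term vanishes by (A.1). In the HAC case the first vanishes by (3.2). In the HC case it equals $(k_W\sqrt n\rho^2)(k_Wk_A^2n^{-1/4})$ and vanishes by (A.1). Parts (b) and (c) now follow from (a). ∎

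**Proof of Proposition 3.1.** Here $\beta_1=0$, $\mathbb Ey_t^2=4/3$, $\mathbb Ex_ty_t=1/3$ and $\mathbb Ey_{t-1}y_t=2/3$. Gaussian filters have uniformly summable autocovariances, so their sample second moments converge at rate $n^{-1/2}$ by Chebyshev's inequality. In particular, Assumption 3.1(iv) holds with $\tilde\nu_n=1$.

For $j=1,2$, put
$$\Delta_j=\frac{\mathbb E_ny_{t-1}u_{j,t}-\lambda_n/2}{\mathbb E_ny_{t-1}^2}=-\tfrac38\lambda_n(1+o_p(1)).$$
The candidate $\theta=(\frac12+\Delta_j,0)'$ has residual $\hat u_{j,t}=u_{j,t}-\Delta_jy_{t-1}$, which satisfies
$$2\mathbb E_ny_{t-1}\hat u_{j,t}=\lambda_n,\qquad 2\mathbb E_nx_{t-1}\hat u_{j,t}=\tfrac14\lambda_n(1+o_p(1)).$$
With probability tending to one, the candidate thus meets the optimality conditions of a strictly convex problem. It is then the Lasso solution, and thresholding leaves it unchanged.

We have $\mathbf A^m=2^{1-m}\mathbf A$ for $m\ge1$, and $\Sigma_u=\Sigma_{UW}=\Omega=I_2$. Both assumptions and Condition 3.1 therefore hold with
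$$k_A=2,\qquad k_U=k_W=\tilde\nu_n=1,\qquad \mu=\mu_u=0,\qquad \nu_n=n\lambda_n^2 .$$
When $\lambda_n\asymp n^{-1/4}$, one may equally take $\mu=1/2$ and $\nu_n=1$.

By (3.1), with probability tending to one $\tilde\Sigma_u$ is the diagonal part of $\hat\Sigma_u$, and then $\hat X_t=\hat u_{2,t}/\|\hat u_2\|_n^2$. Also $\hat e_t=u_{1,t+1}-\Delta_1y_t$. Hence
$$\sqrt n\,\hat\beta_1^{\rm de}=\frac{\sqrt n\,\mathbb E_n\hat u_{2,t}\hat e_t}{\mathbb E_n\hat u_{2,t}x_t}
=\frac{\sqrt n\,\mathbb E_nu_{2,t}u_{1,t+1}+\sqrt n\,\Delta_1\Delta_2\,\mathbb E_ny_{t-1}y_t+O_p(\lambda_n)}{1+o_p(1)} .$$
The first term of the numerator tends to $\mathcal N(0,1)$ by Lemma A.2(b). The second tends in probability to $c\cdot\frac9{64}\cdot\frac23=3c/32$.

Finally, these formulas give $\|\hat z-z\|_n\lesssim\lambda_n$. By (A.5) with $\chi\equiv1$, we get $N(\hat z-z)^2\lesssim L\lambda_n^2\to0$. Here $z^*=z$, $\hat z^*=\hat z$, $h=1$ and $L/n\to0$. Lemma A.2(c) thus shows that both standard errors tend to one. ∎

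## A.3 Auxiliary lemmas

**Lemma A.1** (First-stage errors). *Under the hypotheses of Theorem 3.1, $\tilde\Sigma_u$ is positive definite with probability tending to one, and the following hold.*

(a) *With $Z_t=(u_t'\Sigma_u^{-1},W_{t-1}')'$, we have $\hat\xi_{j,t}-\xi_{j,t}=c_j'Z_t$, where $\|c_j\|_1\lesssim k_W(a+\eta)$ and $\|c_j'Z\|_n\lesssim k_W\rho$.*

(b) *$\|b\|_1\lesssim k_A^2a$, $\|b\|_2\lesssim a$ and $\|W'b\|_n\lesssim a$.*

**Lemma A.2** (The infeasible score). *Let Assumption 3.1 hold and let $K^4/n\to0$.*

(a) *$\|\xi_{j,t}\|_{L^q}\le Ck_W$, $\|e_t\|_{L^q}\le Ck_A$ and $C^{-1}\le\sigma\le C$.*

(b) *$\sqrt n\,\mathbb E_nz_t/\sigma\xrightarrow{d}\mathcal N(0,1)$.*

(c) *Under Assumption 3.2, $\|z^*\|_n^2=\sigma^2+o_p(1)$. Under the first two limits in (3.2), $N(z)^2=\sigma^2+o_p(1)$.*

## A.4 Proofs of lemmas

**Proof of Lemma A.1.**

*Thresholding.* Since $\hat u_t=u_t-J\Delta W_{t-1}$ and $\mathbb E[W_{t-1}u_t']=0$, Assumption 3.1(iii,iv) gives
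$$\|\hat\Sigma_u-\Sigma_u\|_{\max}\lesssim\epsilon+a\epsilon+a^2=\delta .$$
Hence $\tau_u\lesssim\delta\asymp\epsilon$. Put $D=\tilde\Sigma_u-\Sigma_u$ and work on the event (3.1). A deleted entry has $|D_{ij}|=|\Sigma_{u,ij}|\le\frac32\tau_u$. A retained entry has $|D_{ij}|\le\frac12\tau_u\le|\Sigma_{u,ij}|$. In both cases $|D_{ij}|\le|\Sigma_{u,ij}|^{\mu_u}(\frac32\tau_u)^{1-\mu_u}$. As $D$ is symmetric,
$$\|D\|_{\max}\lesssim\epsilon,\qquad\|D\|_2\le\|D\|_1\lesssim\eta\to0 .$$
This proves positive definiteness.

*Part (a).* Let $f_j'$ be block $j$ of $v'R_1(\hat\Phi-\Phi)$, so that $\|f_j\|_1\le p\|\Delta\|_1\lesssim a$. By (A.2), $\tilde\Sigma_u\hat g_j-\Sigma_ug_j=f_j$, that is,
$$\hat g_j-g_j=\Sigma_u^{-1}(f_j-D\hat g_j).$$
Thus $\|\hat g_j\|_1\le Ck_W(1+\|f_j\|_1+\|D\|_1\|\hat g_j\|_1)$. Since $k_W\eta\to0$, we get $\|\hat g_j\|_1\lesssim k_W$. Moreover,
$$\hat\xi_{j,t}-\xi_{j,t}=(f_j-D\hat g_j)'\Sigma_u^{-1}u_t-\hat g_j'J\Delta W_{t-1},$$
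which defines $c_j$. The vectors $f_j$ and $\Delta'J'\hat g_j$ have $\ell_1$ norm $O_p(k_Wa)$. The vector $D\hat g_j$ has $\ell_1$ norm $O_p(k_W\eta)$ and $\ell_\infty$ norm $O_p(k_W\epsilon)$. Therefore
$$\|c_j\|_1\lesssim k_W(a+\eta),\qquad\|c_j\|_2^2\lesssim k_W^2(a^2+\epsilon\eta)=k_W^2\rho^2 .$$
Since $\epsilon,\eta\to0$, (A.4) gives $\|c_j'Z\|_n\lesssim k_W\rho$.

*Part (b).* We have $\|\Delta\|_2^2\le\|\Delta\|_1\|\Delta\|_\infty\lesssim a^2$ and
$$\hat{\mathbf A}^m-\mathbf A^m=\sum_{i=0}^{m-1}\hat{\mathbf A}^i\Delta\mathbf A^{m-1-i}.$$
As $k_Aa\to0$, induction gives $\|\hat{\mathbf A}^m\|_\infty\lesssim k_A$ and $\|\hat{\mathbf A}^m\|_2\lesssim1$ for $m\le h$. So $b'=\sum_{i<h}\pi_i'\mathbf A^{h-1-i}$, where $\pi_i'=v_1'\hat{\mathbf A}^i\Delta$ satisfies $\|\pi_i\|_1\lesssim k_Aa$ and $\|\pi_i\|_2\lesssim a$. The first two bounds follow. For the third, apply (A.4) to each filter $\mathbf A^{h-1-i}W_t$:
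$$\|W'b\|_n^2\lesssim a^2(1+\epsilon k_A^2)\lesssim a^2 .\qquad∎$$

**Proof of Lemma A.2.**

*Part (a).* The moment bounds follow from Minkowski's inequality, since $\|g_j\|_1\le Ck_W$ and $\|\psi_i\|_1\le Ck_A$. Next, $v'G\Sigma_{UW}=v'R_1$ and $\|\Sigma_{UW}\|_2\le C$ give $p^{-1/2}\le\|v\|_2\le C\|G'v\|_2$. Together with $\|G\|_2\le C$ and Assumption 3.1(viii), this bounds $\sigma$ above and below.

*Part (b).* Group the score by the date of its latest innovation:
$$m_t=\sum_{i=1}^h(v'X_{t-i})\,\psi_i'u_t .$$
This is a martingale difference sequence. The partial sums of $z_t$, $z_t^*$ and $m_t$ consist of the same products $\xi_{j,t}\,\psi_i'u_{t+j+i}$, apart from a bounded number at the two ends. Each product has $L^{q/2}$ norm at most $CK$. The three series therefore share the long-run variance $\sigma^2$. In particular $\mathbb Em_t^2=\sigma^2$, and $\sqrt n\,\mathbb E_n(z_t-m_t)\lesssim K/\sqrt n\to0$.

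Let $\zeta_t$ be $m_t^2$, $(z_t^*)^2$, or $z_tz_{t-l}$ with $l$ fixed. It depends on a fixed window of innovations and has $L^{q/4}$ norm at most $CK^2$. Davydov's (1968) inequality states that $|\mathrm{Cov}(Y,Y')|\le C\alpha^{1-2/s}\|Y\|_{L^s}\|Y'\|_{L^s}$ for $s>2$, where $\alpha$ is the mixing coefficient between $Y$ and $Y'$. Monotonicity and Assumption 3.1(v) give $\alpha(j)\le Cj^{-r/(r-2)}$. Since $q/4>r$, we get $\sum_j\alpha(j)^{1-8/q}\le C$. Taking $s=q/4$, Chebyshev's inequality yields
$$\mathbb E_n\zeta_t-\mathbb E\zeta_t\lesssim K^2/\sqrt n\to0. \tag{A.6}$$

By McLeish (1974, Theorem 2.3), the row sums of a martingale difference array tend to $\mathcal N(0,1)$ if the largest absolute term tends to zero in $L^2$ and the sum of squares tends to one in probability. Apply this to $m_t/(\sigma\sqrt n)$. The first requirement follows from $\mathbb E\max_tm_t^4/n^2\le CK^4/n\to0$, and the second from (A.6).

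*Part (c), HC.* For $t<t'$, the product $z_t^*z_{t'}^*$ is a linear combination of products of four innovation coordinates, dated $t$, $t'$, $t_1>t$ and $t_2>t'$. If $t_1\ne t_2$, the latest date occurs once, and the mean is zero by the martingale property. If $t_1=t_2$, the mean is zero by Assumption 3.2. So $z_t^*$ is serially uncorrelated and $\mathbb E(z_t^*)^2=\sigma^2$. Now apply (A.6).

*Part (c), HAC.* Keeping only dates in the sample, write
$$N(z)^2=\sum_{|l|<h}\kappa_l\,\mathbb E_nz_tz_{t-l}+2\,\mathbb E_nz_tY_t,\qquad Y_t=\sum_{h\le l<L}\kappa_lz_{t-l}.$$
The variable $z_t$ is $\mathcal F_{t+h}$-measurable and $\mathbb E[z_t\mid\mathcal F_t]=0$. Hence $\sigma^2=\sum_{|l|<h}\mathbb Ez_tz_{t-l}$. Since $|\mathbb Ez_tz_{t-l}|\le\mathbb Ez_t^2$, the first sum is $\sigma^2+o_p(1)$ by (A.6) and the first limit in (3.2).

As $Y_t$ is $\mathcal F_t$-measurable, both $z_t$ and $z_tY_t$ are martingale differences along each residue class modulo $h$. Burkholder's (1973) inequality gives $\|\sum_i\zeta_i\|_{L^4}^2\le C\sum_i\|\zeta_i\|_{L^4}^2$ for any martingale differences $\zeta_i$, so $\|Y_t\|_{L^4}\le CK\sqrt L$. Orthogonality within each class then gives
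$$\mathbb E(\mathbb E_nz_tY_t)^2\le CK^4L/n\to0 .\qquad∎$$
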